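# POINTBASED CHARACTERIZATIONS OF TILT-STABLE MINIMIZERS FOR NONSMOOTH VARIATIONAL INTEGRALS WITH NONUNIQUE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize tilt stability for functionals $\varphi(x)+\int_\Omega W(Dx)$ on $H^1_0(\Omega;\mathbb R^N)$. Here $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded and open, $\varphi$ is $\mathcal C^2$ with compact Hessian at the reference point, and $W$ is any finite weakly convex integrand of at most quadratic growth. The criterion is pointbased, necessary and sufficient, and yields the exact bound of tilt stability. Neither nondegeneracy nor regularity of the solution is assumed. The criterion consists of a Legendre-type condition on $W$ and a strong second-order condition with a homogenized curvature term, which must hold at *every* Lagrange multiplier. This contrasts with degenerate finite-dimensional programs, where the strong second-order condition is not necessary. The proof rests on a new qualification condition of Lusin type, which reduces to surjectivity for finitely many terms but holds automatically for the gradient operator. For scalar problems combining the Dirichlet energy with total variation, the curvature term is found in closed form.

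## 1 Introduction

A local minimizer is *tilt-stable* in the sense of Poliquin and Rockafellar [19] if it stays locally unique and moves in a Lipschitzian way when a small linear term is added to the objective. For nonlinear programs satisfying the linear independence constraint qualification (LICQ), this is equivalent to the strong second-order sufficient condition (SSOSC); see [15]. Mordukhovich and Nghia [13] went further in two directions. In Hilbert spaces they characterized tilt stability by a second-order condition imposed at all points of the subgradient graph near the reference one. For finite-dimensional programs with *nonunique multipliers* they obtained another neighborhood criterion. Their Example 5.8 shows that a tilt-stable minimizer may violate SSOSC at some of its multipliers, even when the constraints are linear.

Degenerate finite-dimensional problems have since been studied in [2, 3, 5, 10, 16]. In infinite dimensions there are abstract criteria [12, 14], explicit pointbased ones for polyhedric constraints [14], and coderivative formulas for integrands acting pointwise in $L^2$ [8]. The related works [6, 7] concern differential sensitivity and quadratic growth at a single point.

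Infinite dimensionality and nonunique multipliers occur together in the basic problem of the nonsmooth calculus of variations:
$$\text{minimize }\ f(x):=\varphi(x)+\int_\Omega W(Dx)\,dm\ \text{ over }\ x\in H^1_0(\Omega;\mathbb R^N).\tag{1.1}$$
This model covers viscoplastic pipe flow [17] and $H^1$ plus total variation regularization of nonconvex inverse problems. The stationarity equation prescribes only the divergence of a multiplier, so the multiplier set is often infinite-dimensional. To our knowledge, no pointbased characterization of tilt stability in terms of the data has been available for (1.1).

Our goal is to provide one. We assume that $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded and open, that $W$ is finite and weakly convex with at most quadratic growth, and that $\varphi$ is $\mathcal C^2$ with $\nabla^2\varphi(\bar x)$ compact. Extended-real-valued integrands, and hence pointwise constraints on $Dx$, are not covered. For $N=1$ and $W(z)=\frac12|z|^2+|z|$ our result says that a stationary point $\bar x$ is tilt-stable *if and only if*
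$$\langle\nabla^2\varphi(\bar x)w,w\rangle+\int_\Omega\Big(|Dw|^2+\frac{|q|^2|Dw|^2-(q\cdot Dw)^2}{|D\bar x|+1-|q|^2}\Big)dm>0\tag{1.2}$$
for all $w\ne0$ and all multipliers $q$ of the total variation term, where $0/0:=0$.

Two features of (1.2) differ from finite-dimensional theory. First, *all* multipliers must be tested. Second, on the set where $D\bar x=0$ and $|q|<1$, strict complementarity suggests the restriction $Dw=0$, whereas (1.2) charges only a finite cost there.

The first feature comes from Alberti's theorem [1] that every vector field is a gradient outside a set of small measure. We use it to show that small tilts can imitate arbitrary small shifts of the argument of $W$. The second comes from divergence-free oscillations of multipliers, which we treat by compensated compactness [22] and $\mathcal A$-quasiconvex relaxation [4, 9]. Homogenization was used earlier in [11] to construct limiting normals in Sobolev spaces.

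Section 2 fixes the setting and the second-order constructions. Section 3 introduces the *Lusin qualification condition* and derives from it an exact formula for the bound of tilt stability of composite integral functionals on Hilbert spaces. Section 4 contains the main result, the pointbased characterization for (1.1). Section 5 computes the curvature term for total variation and for polyhedral integrands. It also gives a minimizer that is tilt-stable on every finite-dimensional subspace but not on the whole space. Three technical lemmas are proved in Section 6.

We use the terminology of [21], with $\partial$ denoting the limiting subdifferential and $\mathbb B_\gamma(x)$ a closed ball. Derivatives of functionals are denoted by $\nabla$, spatial gradients by $D$, and weak convergence by $\rightharpoonup$. The Euclidean norm and inner product are $|\cdot|$ and a dot, and $\|g\|_E:=(\int_E|g|^2dm)^{1/2}$. Pointwise relations between measurable functions are understood almost everywhere.

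## 2 Basic Constructions and Preliminaries

Let $X\neq\{0\}$ be a Hilbert space, $(\Omega,m)$ a finite measure space, $Y:=L^2(\Omega;\mathbb R^d)$, and $A\colon X\to Y$ a bounded linear operator. Consider
$$f(x):=\varphi(x)+\int_\Omega W(Ax)\,dm\tag{2.1}$$
under the following standing assumption.

**(H)** The function $\varphi\colon X\to\mathbb R$ is $\mathcal C^2$. The integrand $W\colon\mathbb R^d\to\mathbb R$ satisfies $|W(z)|\le c_0(1+|z|^2)$, and $W+\frac r2|\cdot|^2$ is convex for some $r\ge0$.

Then $\partial W$ has nonempty values and closed graph, and there is $c_1$ such that
$$|\lambda|\le c_1(1+|z|),\qquad W(z')\ge W(z)+\lambda\cdot(z'-z)-\tfrac r2|z'-z|^2\tag{2.2}$$
whenever $\lambda\in\partial W(z)$. The function $f$ is continuous and locally weakly convex, hence prox-regular and subdifferentially continuous. Convex calculus applied to $W+\frac r2|\cdot|^2$ gives
$$\partial f(x)=\big\{\nabla\varphi(x)+A^*\lambda\ \big|\ \lambda\in Y,\ \lambda\in\partial W(Ax)\big\}.\tag{2.3}$$
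Throughout the paper $\bar x$ is a stationary point, i.e., $0\in\partial f(\bar x)$. We put
$$\Lambda:=\big\{\lambda\in Y\ \big|\ \lambda\in\partial W(A\bar x),\ \nabla\varphi(\bar x)+A^*\lambda=0\big\}\ne\emptyset,\qquad B(w):=\langle\nabla^2\varphi(\bar x)w,w\rangle .$$

**Definition 2.1 (tilt stability, [19]).** *The point $\bar x$ is a* TILT-STABLE LOCAL MINIMIZER *of $f$ with modulus $\kappa>0$ if, for some $\gamma>0$, the mapping*
$$M_\gamma(x^*):=\operatorname{argmin}\{f(x)-\langle x^*,x\rangle\mid x\in\mathbb B_\gamma(\bar x)\}$$
*satisfies $M_\gamma(0)=\{\bar x\}$ and is single-valued and $\kappa$-Lipschitz near $0$. The infimum of such $\kappa$ is the* EXACT BOUND $\operatorname{tilt}(f,\bar x)$.

We work with the following quantity, which corresponds to the modulus of convexity in [18, 20]:
$$\bar\mu:=\liminf_{\substack{x,x'\to\bar x,\ x'\ne x\\ x^*\in\partial f(x),\ x^*\to0}}\frac{f(x')-f(x)-\langle x^*,x'-x\rangle}{\frac12\|x'-x\|^2}\in(-\infty,\infty].\tag{2.4}$$
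The next statement is essentially contained in [13].

**Proposition 2.2 (tilt stability via uniform growth).** *The point $\bar x$ is a tilt-stable local minimizer of $f$ if and only if $\bar\mu>0$. In this case $\operatorname{tilt}(f,\bar x)=1/\bar\mu$.*

**Proof.** By [13, Theorem 4.2 and Corollary 3.3], tilt stability with modulus $\kappa$ of a prox-regular and subdifferentially continuous function on a Hilbert space provides neighborhoods $U$ of $\bar x$ and $U^*$ of $0$ such that, with $\mu=1/\kappa$,
$$f(x')\ge f(x)+\langle x^*,x'-x\rangle+\tfrac\mu2\|x'-x\|^2\quad\text{for }x,x'\in U,\ x^*\in\partial f(x)\cap U^*.\tag{2.5}$$
Thus $\bar\mu\ge1/\kappa$.

Conversely, let $0<\mu<\bar\mu$. Then (2.5) holds for some $U,U^*$, and so $\partial f$ is $\mu$-strongly monotone in $U\times U^*$. Identify $X^*$ with $X$, and take a closed ball in $U$ centered at $\bar x$ on which $f$ is weakly convex. For small $\tau>0$, the minimizer $P(y)$ of $f+\frac1{2\tau}\|\cdot-y\|^2$ over this ball is unique and Lipschitz in $y$, and $P(\bar x)=\bar x$.

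For $y$ in a small ball $\mathbb B_{2\gamma}(\bar x)\subset U$ we have $(y-P(y))/\tau\in\partial f(P(y))\cap U^*$. Hence $P$ is $(1+\tau\mu)^{-1}$-Lipschitz there. For small $x^*$ the contraction $x\mapsto P(x+\tau x^*)$ has a fixed point $x\in\mathbb B_\gamma(\bar x)$, and $x^*\in\partial f(x)$. By (2.5), $M_\gamma(x^*)=\{x\}$, and strong monotonicity makes $M_\gamma$ Lipschitz with constant $1/\mu$. △

We next define second-order constructions for the integrand. They act on triples $a=(z,\lambda,\xi)\in\mathbb R^{3d}$. For $t>0$ let
$$\Delta_t(a):=\frac{W(z+t\xi)-W(z)-t\lambda\cdot\xi}{t^2/2}\ \text{ if }\lambda\in\partial W(z),\qquad\Delta_t(a):=\infty\ \text{ otherwise}.$$

**Definition 2.3 (strict second subderivative and its envelopes).** *The* STRICT SECOND SUBDERIVATIVE *of $W$* [20] *is*
$$Q(a):=\liminf_{t\downarrow0,\ b\to a}\Delta_t(b).$$
*For real $k>2r$, the Moreau envelopes of $Q$ and $\Delta_t$ in all three variables are*
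$$F_k(a):=\min_b\{Q(b)+k|a-b|^2\},\qquad F_{k,t}(a):=\min_b\{\Delta_t(b)+k|a-b|^2\}.\tag{2.6}$$

Both $Q$ and $\Delta_t$ are lower semicontinuous and bounded below by $-r|\xi|^2$. They vanish when $\xi=0$ and $\lambda\in\partial W(z)$, and $Q$ is positively homogeneous of degree two in $\xi$. The lower bound gives
$$\Delta_t(b)+k|a-b|^2\ge(k-2r)|a-b|^2-2r|\xi|^2\quad\text{for }a=(z,\lambda,\xi),\tag{2.7}$$
and the same inequality holds for $Q$. Fix $a_0:=(0,\lambda_0,0)$ with $\lambda_0\in\partial W(0)$. Then
$$-2r|\xi|^2\le F_k(a),\,F_{k,t}(a)\le k|a-a_0|^2.\tag{2.8}$$
Hence the minima in (2.6) are attained, and the minimizers satisfy $|b|\le C_k(1+|a|)$ uniformly in $t$. They can be chosen as Borel functions of $a$, since the argmin mappings are compact-valued with closed graphs.

The functions $F_k$ increase with $k$ and satisfy $F_k\le Q$. Moreover, $F_k-k|\cdot|^2$ is concave. Any function $G$ with this concavity property and with $|G|\le C(1+|\cdot|^2)$ satisfies
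$$|G(a)-G(b)|\le C'(1+|a|+|b|)\,|a-b|.\tag{2.9}$$
Thus the integral functional generated by $G$ is Lipschitz on bounded subsets of $L^2$.

## 3 Tilt Stability under the Lusin Qualification Condition

The counterpart of LICQ for (2.1) is surjectivity of $A$, which fails for the gradient. We require surjectivity only up to small exceptional sets.

**Definition 3.1 (Lusin qualification condition).** *The operator $A$ satisfies the* LUSIN QUALIFICATION CONDITION (LQC) *if for each $\theta\in(0,1)$ there is $C_\theta$ with the following property: for every $p\in Y$ and every weight $g\in L^2(\Omega)$ with $g\ge1$, there is $v\in X$ such that*
$$\|v\|\le C_\theta\|p\|\quad\text{and}\quad\|g\|_{\{Av\ne p\}}\le\theta\,\|g\|_{\{p\ne0\}}.$$

If $\Omega$ is a finite set with counting measure, LQC is exactly surjectivity, as one sees by taking $g=1$ and $\theta$ small. For Lebesgue measure it is much weaker.

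**Proposition 3.2 (LQC for the gradient).** *Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded and open. Then $D\colon H^1_0(\Omega;\mathbb R^N)\to L^2(\Omega;\mathbb R^{N\times n})$ satisfies LQC.*

**Proof.** Alberti's theorem [1, Theorem 1], applied to each row, gives a constant $c=c(n,N)$ with the following property. For any open cube $C$, any $p\in L^2(C;\mathbb R^{N\times n})$, and any $\varepsilon\in(0,1)$, there is $v\in H^1_0(C;\mathbb R^N)$ with
$$m(C\cap\{Dv\ne p\})\le\varepsilon\,m(C),\qquad\|Dv\|_C\le c\,\varepsilon^{-1/2}\|p\|_C .$$

Given $p$ and $g$, we may assume that $S:=\{p\ne0\}$ has positive measure. For $\eta>0$ choose finitely many disjoint open cubes $C_i\subset\Omega$ whose union $U$ satisfies $\int_{U\triangle S}g^2\le\eta$. After subdividing them we also have $\sum_i\int_{C_i}|g^2-\gamma_i|\le\eta$, where $\gamma_i$ is the mean of $g^2$ on $C_i$.

Apply Alberti's theorem in each cube with $\varepsilon=\theta^2/2$, and let $v$ be the sum of the resulting functions. Then $\|Dv\|_\Omega\le c\,\varepsilon^{-1/2}\|p\|$ and
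$$\int_{\{Dv\ne p\}}g^2\le2\eta+\varepsilon\int_Ug^2\le3\eta+\frac{\theta^2}2\int_Sg^2 .$$
It remains to take $\eta$ small. △

The next lemma is the key step. It replaces fields that are merely close to the range of $A$ by elements of that range, with almost no increase in second-order difference quotients. A single application of LQC is not enough, because $W$ may have infinite curvature on the exceptional set. We repair that set by an infinite iteration.

**Lemma 3.3 (decoupling).** *Assume LQC. Let $\{w_j\}$ be bounded in $X$, and let $z_j,\lambda_j,\xi_j\in Y$ satisfy*
$$z_j\to A\bar x,\qquad\lambda_j\in\partial W(z_j),\qquad\xi_j-Aw_j\to0 .$$
*Then there are $x_j\to\bar x$, $w_j'\in X$, $\lambda_j'\in\partial W(Ax_j)$, and $\varepsilon_j\to0$ such that $\|w_j'-w_j\|\to0$, $\|\lambda_j'-\lambda_j\|\to0$, and*
$$\int_\Omega\Delta_t(Ax_j,\lambda_j',Aw_j')\,dm\le\int_\Omega\Delta_t(z_j,\lambda_j,\xi_j)\,dm+\varepsilon_j\quad\text{for all }t>0.\tag{3.1}$$

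**Proof.** Choose $\theta_j\to0$ so slowly that $C_{\theta_j}(\|z_j-A\bar x\|+\|\xi_j-Aw_j\|)\to0$. We now omit the index $j$ and write $o(1)$ for quantities vanishing as $j\to\infty$.

The weight $g:=1+|z|+|\xi|$ is bounded in $L^2$. Apply LQC with $\theta_j$ and this weight to $z-A\bar x$ and to $\xi-Aw$. This gives $y_0=\bar x+o(1)$ and $w'=w+o(1)$ such that the set
$$E_0:=\{Ay_0\ne z\}\cup\{Aw'\ne\xi\}$$
satisfies $\|g\|_{E_0}=o(1)$.

Fix $\varepsilon>0$ with $4\varepsilon C_{1/2}\|A\|\le1$, and take $K$ and $\pi$ from Lemma 6.2. They do not depend on $j$. Given $y_i\in X$ and a measurable set $E_i$, put
$$e_i:=\big\|g+|Ay_i|\big\|_{E_i},\qquad p_i:=\mathbf 1_{E_i}\big(\pi(Ay_i)-Ay_i\big).$$
Then $\|p_i\|\le\varepsilon e_i$. Let $v_i$ be provided by LQC for $p_i$, $\theta=\frac12$, and the weight $g+|Ay_i|$. Define
$$y_{i+1}:=y_i+v_i,\qquad E_{i+1}:=\{Av_i\ne p_i\}.$$
We obtain
$$\|v_i\|\le\varepsilon C_{1/2}\,e_i,\qquad e_{i+1}\le\tfrac12e_i+\|Av_i\|\le\tfrac34e_i .$$
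Also $e_0\le2\|g\|_{E_0}+\|Ay_0-z\|=o(1)$. Hence $y_i$ converges to some $x=\bar x+o(1)$, and $E:=\bigcup_iE_i$ satisfies $\|g\|_E\le4e_0=o(1)$. Since $Ax-z$ and $Aw'-\xi$ are $o(1)$ in $Y$, it follows that
$$\big\|1+|z|+|\xi|+|Ax|+|Aw'|\big\|_E=o(1).\tag{3.2}$$

We have $\sum_im(E_i)\le\sum_ie_i^2<\infty$, so almost every point lies in only finitely many $E_i$. At a point outside $E$, all $Av_i$ vanish, and thus $Ax=z$ and $Aw'=\xi$. At a point of $E$, let $i$ be the last index for which it belongs to $E_i$. There $Ay_{i+1}=\pi(Ay_i)$, and all later corrections vanish. Consequently, on $E$ the function $Ax$ takes its values in the range of $\pi$.

Let $\lambda':=\lambda$ outside $E$, and let $\lambda'$ be a measurable selection of $\partial W(Ax)$ on $E$. By (2.2) and (3.2), $\|\lambda'-\lambda\|=o(1)$. The two integrands in (3.1) coincide outside $E$. On $E$ the left one is at most $K|Aw'|^2$ by Lemma 6.2, and the right one is at least $-r|\xi|^2$. Now (3.1) follows from (3.2). △

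For $k>2r$ define the nondecreasing family of numbers
$$\mu_k:=\inf_{\|w\|=1,\ \lambda\in Y}\Big\{B(w)+\int_\Omega F_k(A\bar x,\lambda,Aw)\,dm+k\|\nabla\varphi(\bar x)+A^*\lambda\|^2\Big\}.\tag{3.3}$$

**Theorem 3.4 (exact bound of tilt stability under LQC).** *Under* (H) *and LQC we have $\bar\mu=\sup_k\mu_k$. Thus $\bar x$ is a tilt-stable local minimizer of* (2.1) *if and only if $\mu_k>0$ for some $k$, and then $\operatorname{tilt}(f,\bar x)=\lim_{k\to\infty}1/\mu_k$.*

**Proof.** To show that $\mu_k\le\bar\mu$, assume that $\bar\mu<\infty$. By (2.3), (2.4), and Taylor's formula for $\varphi$, there are $x_j\to\bar x$, $t_j\downarrow0$, unit vectors $w_j$, and $\lambda_j\in\partial W(Ax_j)$ such that
$$\nabla\varphi(\bar x)+A^*\lambda_j\to0,\qquad B(w_j)+\int_\Omega\Delta_{t_j}(Ax_j,\lambda_j,Aw_j)\,dm\to\bar\mu.\tag{3.4}$$
The sequence $\{\lambda_j\}$ is bounded by (2.2). Lemma 6.1(ii) and (2.9) give, for each fixed $k$,
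$$\limsup_{j\to\infty}\Big\{B(w_j)+\int_\Omega F_k(A\bar x,\lambda_j,Aw_j)\,dm\Big\}\le\bar\mu.\tag{3.5}$$
Hence $\mu_k\le\bar\mu$. This part does not use LQC.

For the converse, assume that $\mu_\infty:=\sup_k\mu_k<\infty$. For each large integer $k$ take a pair $(w_k,\widehat\lambda_k)$ that is $1/k$-optimal in (3.3). By Lemma 6.1(i), (2.8), and dominated convergence, there is $t_k\in(0,1/k)$ such that replacing $F_k$ by $F_{k,t_k}$ increases the value at this pair by at most $1/k$. Choose a measurable minimizer $b_k=(z_k,\lambda_k,\xi_k)\in Y^3$ in the definition of $F_{k,t_k}(A\bar x,\widehat\lambda_k,Aw_k)$. Then
$$B(w_k)+\int_\Omega\Delta_{t_k}(b_k)\,dm+k\big\|b_k-(A\bar x,\widehat\lambda_k,Aw_k)\big\|^2+k\big\|\nabla\varphi(\bar x)+A^*\widehat\lambda_k\big\|^2\le\mu_\infty+\frac2k .$$
By (2.7), both norms on the left tend to zero.

Lemma 3.3 now provides $x_k$, $w_k'$, and $\lambda_k'$ with $x_k\to\bar x$, $\|w_k'\|\to1$, and
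$$x_k^*:=\nabla\varphi(x_k)+A^*\lambda_k'\in\partial f(x_k),\qquad x_k^*\to0 .$$
From (3.1) we get
$$\frac{f(x_k+t_kw_k')-f(x_k)-t_k\langle x_k^*,w_k'\rangle}{t_k^2/2}\le B(w_k)+\int_\Omega\Delta_{t_k}(b_k)\,dm+o(1)\le\mu_\infty+o(1).$$
Thus $\bar\mu\le\mu_\infty$. The remaining assertions follow from Proposition 2.2. △

Under LQC, stability with respect to tilts therefore also controls shifts of the argument of $W$.

**Corollary 3.5 (uniform growth under canonical perturbations).** *Assume* (H) *and LQC, let $\bar x$ be tilt-stable, and let $0<\mu<\bar\mu$. Then there are neighborhoods $U,U^*$ such that* (2.5) *holds for every function $f_p(x):=\varphi(x)+\int_\Omega W(Ax+p)\,dm$ with $p\in Y$ sufficiently small.*

**Proof.** Otherwise the first part of the preceding proof, with $Ax_j+p_j$ in place of $Ax_j$ and $p_j\to0$, gives $\mu_k\le\mu$ for all $k$. This contradicts Theorem 3.4. △

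## 4 Pointbased Characterization of Tilt Stability for Variational Integrals

From now on $\Omega\subset\mathbb R^n$, $n\ge2$, is nonempty, bounded, and open, and $m$ is Lebesgue measure. We take $X=H^1_0(\Omega;\mathbb R^N)$ with the norm $\|w\|=\|Dw\|_\Omega$, and $A=D$. Then
$$\Lambda=\big\{\lambda\in L^2(\Omega;\mathbb R^{N\times n})\ \big|\ \lambda\in\partial W(D\bar x),\ \operatorname{div}\lambda=\nabla\varphi(\bar x)\text{ in }H^{-1}\big\}.$$

Minimizing sequences in (3.3) may concentrate or oscillate. We introduce one construction for each possibility, and both depend on $W$ alone. Let $\mathbb T:=\mathbb R^n/\mathbb Z^n$. Denote by $\mathcal P$ the set of pairs $(\sigma,\phi)$ with $\phi\in H^1(\mathbb T;\mathbb R^N)$ and with $\sigma\in L^2(\mathbb T;\mathbb R^{N\times n})$ divergence-free and of mean zero.

**Definition 4.1 (Legendre constant and homogenized curvature).**

(i) *Put $P_k(\xi):=\inf_{z,\lambda}F_k(z,\lambda,\xi)$. The* LEGENDRE CONSTANT *of $W$ is $\ell(W):=\sup_k\ell_k$, where*
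$$\ell_k:=\inf\Big\{\int_{\mathbb R^n}P_k(D\phi)\,dm\ \Big|\ \phi\in\mathcal C_c^\infty(\mathbb R^n;\mathbb R^N),\ \|D\phi\|_{\mathbb R^n}=1\Big\}.$$

(ii) *The* HOMOGENIZED CURVATURE *of $W$ is $Q_{\rm hom}:=\sup_kH_k$, where*
$$H_k(z,\lambda,\xi):=\inf_{(\sigma,\phi)\in\mathcal P}\int_{\mathbb T}F_k(z,\lambda+\sigma,\xi+D\phi)\,dm.\tag{4.1}$$

Both $\ell_k$ and $H_k$ increase with $k$, and $Q_{\rm hom}\le Q$. By (2.9), smooth pairs suffice in (4.1). We have
$$P_k(\xi)=\inf_{z',\lambda',\xi'}\{Q(z',\lambda',\xi')+k|\xi'-\xi|^2\}.\tag{4.2}$$
Thus $P_k$ is finite and positively homogeneous of degree two, and $P_k-k|\cdot|^2$ is concave. It follows that
$$|P_k(\xi)-P_k(\eta)|\le C_k(|\xi|+|\eta|)|\xi-\eta|.\tag{4.3}$$
By density,
$$\int_\Omega F_k(z,\lambda,Dw)\,dm\ge\int_\Omega P_k(Dw)\,dm\ge\ell_k\|w\|^2\quad\text{for all }z,\lambda\in Y,\ w\in X.\tag{4.4}$$
If $\ell(W)>0$, Lemma 6.3 shows that $Q_{\rm hom}$ is lower semicontinuous and bounded below by $-C|\xi|^2$. The integral in the next theorem is then well defined in $(-\infty,\infty]$.

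**Theorem 4.2 (pointbased characterization of tilt stability).** *Assume* (H)*, and let $\bar x$ be a stationary point of* (1.1) *at which $\nabla^2\varphi(\bar x)$ is compact. Then assertions* (i) *and* (ii) *are equivalent:*

(i) *$\bar x$ is a tilt-stable local minimizer of* (1.1)*.*

(ii) *$\ell(W)>0$, and*
$$B(w)+\int_\Omega Q_{\rm hom}(D\bar x,\lambda,Dw)\,dm>0\quad\text{for all }\lambda\in\Lambda\text{ and }w\in X\setminus\{0\}.\tag{4.5}$$

*In this case the left-hand side of* (4.5) *is at least $\bar\mu\|w\|^2$. Moreover, $\bar\mu=1/\operatorname{tilt}(f,\bar x)$ is the supremum of all $\mu$ for which* (ii) *holds with $W$ replaced by $W-\frac\mu2|\cdot|^2$ and $\Lambda$ replaced by $\Lambda-\mu D\bar x$.*

**Proof.** We begin with (ii)$\Longrightarrow$(i). Suppose that (ii) holds but $\bar\mu\le0$, and take the sequences from (3.4). By (2.2) and the strong convergence of $Dx_j$, the functions $|\lambda_j|^2$ are equi-integrable. Passing to a subsequence, let $w_j\rightharpoonup w$ and $\lambda_j\rightharpoonup\lambda$.

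The subdifferential of the continuous convex functional $\int_\Omega(W+\frac r2|\cdot|^2)$ on $Y$ has a sequentially strong-weak closed graph. Hence $\lambda\in\Lambda$, and $\operatorname{div}\lambda_j\to\operatorname{div}\lambda$ in $H^{-1}$ by (3.4). Compactness of the Hessian gives $B(w_j)\to B(w)$.

Take any $k$ with $\ell_k>0$. From (3.5) and (4.4) we get $B(w)+\ell_k\le0$, and so $w\ne0$. From (3.5) and Lemma 6.3(i),
$$B(w)+\int_\Omega H_k(D\bar x,\lambda,Dw)\,dm\le0 .$$
Letting $k\to\infty$ and using monotone convergence contradicts (4.5). Thus $\bar\mu>0$, which is (i).

To prove (i)$\Longrightarrow$(ii), we first show that
$$\mu_k\le\ell_k\quad\text{for all }k>2r.\tag{4.6}$$
Fix $\varepsilon>0$. By continuity of $P_k$ and compactness of the unit sphere, finitely many triples $(z',\lambda',\xi')$ suffice to attain the infimum in (4.2) within $\varepsilon$ for all unit $\xi$. Homogeneity of $Q$ then yields
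$$F_k(z,\lambda,\xi)\le P_k(\xi)+\varepsilon|\xi|^2+C_{k,\varepsilon}(1+|z|^2+|\lambda|^2).\tag{4.7}$$

Take $\lambda\in\Lambda$, a point $\omega_0\in\Omega$, and a function $\phi$ admissible in the definition of $\ell_k$. For small $\delta>0$ the functions
$$w_\delta(\omega):=\delta^{1-n/2}\phi\big((\omega-\omega_0)/\delta\big)$$
are unit vectors in $X$. They converge weakly to zero, so $B(w_\delta)\to0$. Use (4.7) on the shrinking support of $w_\delta$, and use $F_k(D\bar x,\lambda,0)\le0$ outside it. Letting $\delta\downarrow0$ in (3.3) gives $\mu_k\le\int P_k(D\phi)\,dm+\varepsilon$. This proves (4.6).

Now assume (i), and let $0<\mu<\bar\mu$. Proposition 3.2 and Theorem 3.4 provide $k_1$ with $\mu_{k_1}\ge\mu$. By (4.6), $\ell_k\ge\mu$ for all $k\ge k_1$. In particular, $\ell(W)>0$.

Fix $\lambda\in\Lambda$ and $w\ne0$ such that $I:=\int_\Omega Q_{\rm hom}(D\bar x,\lambda,Dw)\,dm<\infty$. Put
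$$\rho:=\max\{1,(I+1)/\mu\},\qquad k:=\rho k_1 .$$
For $\varepsilon\in(0,1)$, Lemma 6.3(ii) gives $w_j\rightharpoonup w$ and $\lambda_j\in Y$ such that
$$\nabla\varphi(\bar x)+A^*\lambda_j\to0,\qquad\limsup_{j\to\infty}\int_\Omega F_k(D\bar x,\lambda_j,Dw_j)\,dm\le I+\varepsilon .$$
By (4.4), $0<\|w_j\|^2\le\rho$ for large $j$. Homogeneity of $Q$ and the choice of $k$ imply that
$$F_k(z,\lambda',s\xi)\ge s^2F_{k_1}(z,\lambda',\xi)\quad\text{for all }z,\lambda',\xi\text{ whenever }s>0\text{ and }s^2\le\rho .$$
Testing (3.3) at the level $k_1$ with the pair $(w_j/\|w_j\|,\lambda_j)$ therefore gives
$$B(w_j)+\int_\Omega F_k(D\bar x,\lambda_j,Dw_j)\,dm+k\|\nabla\varphi(\bar x)+A^*\lambda_j\|^2\ge\mu\|w_j\|^2 .$$
Let $j\to\infty$, then $\varepsilon\downarrow0$, and finally $\mu\uparrow\bar\mu$. We obtain $B(w)+I\ge\bar\mu\|w\|^2$, which proves (ii) and the stated lower bound.

Finally, the function $f-\frac\mu2\|\cdot-\bar x\|^2$ has the form (1.1) with integrand $W-\frac\mu2|\cdot|^2$, the same form $B$, and multiplier set $\Lambda-\mu D\bar x$. Its modulus (2.4) equals $\bar\mu-\mu$. Applying the equivalence just proved to this function gives the formula for $\bar\mu$. △

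In the scalar case the first condition in (ii) has an elementary meaning.

**Proposition 4.3 (Legendre constant and strong convexity).** *If $W-\frac\alpha2|\cdot|^2$ is convex, then $\ell(W)\ge\alpha$. If $N=1$, then $\ell(W)$ is the largest such $\alpha$. In particular, for $N=1$ we have $\ell(W)>0$ exactly when $W$ is strongly convex.*

**Proof.** Convexity of $W-\frac\alpha2|\cdot|^2$ gives $Q\ge\alpha|\xi|^2$. Hence $P_k(\xi)\ge\frac{\alpha k}{\alpha+k}|\xi|^2$ for large $k$, which proves the first claim.

Let $N=1$, let $W$ have a second-order expansion at $z$, and let $|e|=1$. Then $P_k(se)\le s^2\,\nabla^2W(z)e\cdot e$ for all real $s$. Test $\ell_k$ with normalized multiples of $j^{-1}\chi(\omega)\sin(je\cdot\omega)$, where $0\ne\chi\in\mathcal C_c^\infty$. Letting $j\to\infty$ and using (4.3) gives $\ell_k\le\nabla^2W(z)e\cdot e$.

By Alexandrov's theorem, $\nabla^2W\ge\ell(W)I$ almost everywhere. The singular part of the distributional Hessian of a weakly convex function is positive semidefinite. Hence $W-\frac{\ell(W)}2|\cdot|^2$ is convex. △

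Since $Q_{\rm hom}\le Q$, Theorem 4.2 has the following immediate consequence.

**Corollary 4.4 (necessity of the strong second-order condition at all multipliers).** *In the setting of Theorem* 4.2*, tilt stability of $\bar x$ with modulus $\kappa$ implies that*
$$B(w)+\int_\Omega Q(D\bar x,\lambda,Dw)\,dm\ge\kappa^{-1}\|w\|^2\quad\text{for all }\lambda\in\Lambda,\ w\in X.$$

**Remark 4.5 (comparison with nonlinear programming).** For the indicator function of an orthant, the strict second subderivative at a point of the subgradient graph equals zero if $\xi_i=0$ whenever $\lambda_i\ne0$, and equals $\infty$ otherwise. So the inequality in Corollary 4.4 is the counterpart of SSOSC for linearly constrained programs. By [13, Example 5.8], that condition is not necessary for tilt stability in finite dimensions. For (1.1) it is necessary, however large $\Lambda$ may be.

## 5 Applications to Total Variation and Polyhedral Integrands

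The integrands of this section are strongly convex, so $\ell(W)>0$ and $F_k\ge0$. The function $H_k(z,\cdot,\cdot)$ is the $\mathcal A$-quasiconvex envelope of the continuous function $F_k(z,\cdot,\cdot)$ for the constant-rank operator $\mathcal A=(\operatorname{div},\operatorname{curl})$. By [9, Proposition 3.4], such an envelope is convex along the characteristic cone of $\mathcal A$. Taking the supremum over $k$, we find that
$$Q_{\rm hom}(z,\cdot,\cdot)\ \text{ is convex along every direction }(\sigma,\,b\otimes\nu)\text{ with }|\nu|=1,\ \sigma\nu=0,\ b\in\mathbb R^N.\tag{5.1}$$
For $N=1$ and $n\ge2$ these directions are exactly the pairs of orthogonal vectors.

Let first $N=1$ and
$$f(x)=\varphi(x)+\int_\Omega\Big(\frac\alpha2|Dx|^2+\beta|Dx|\Big)dm,\qquad\alpha,\beta>0.\tag{5.2}$$
The multipliers are $\lambda=\alpha D\bar x+\beta q$, where $q$ ranges over
$$\mathcal M:=\big\{q\in L^\infty(\Omega;\mathbb R^n)\ \big|\ |q|\le1,\ q\cdot D\bar x=|D\bar x|,\ \operatorname{div}(\alpha D\bar x+\beta q)=\nabla\varphi(\bar x)\big\}.$$
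Write $|q\wedge\xi|^2:=|q|^2|\xi|^2-(q\cdot\xi)^2$. With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$, define
$$R_\alpha(z,q,\xi):=\alpha|\xi|^2+\frac{\alpha\beta\,|q\wedge\xi|^2}{\alpha|z|+\beta(1-|q|^2)} .$$

**Theorem 5.1 (explicit criterion for total variation).** *Let $n\ge2$, let $\varphi$ be $\mathcal C^2$, and let $\bar x$ be a stationary point of* (5.2) *with $\nabla^2\varphi(\bar x)$ compact. Then $\bar x$ is a tilt-stable local minimizer if and only if*
$$B(w)+\int_\Omega R_\alpha(D\bar x,q,Dw)\,dm>0\quad\text{for all }q\in\mathcal M,\ w\in X\setminus\{0\}.\tag{5.3}$$
*In this case $1/\operatorname{tilt}(f,\bar x)$ is the supremum of all $\mu<\alpha$ for which* (5.3) *holds with $R_{\alpha-\mu}$ in place of $R_\alpha$.*

**Proof.** By Theorem 4.2 and Proposition 4.3, it suffices to prove, for every $\alpha>0$, that
$$Q_{\rm hom}(z,\alpha z+\beta q,\xi)=R_\alpha(z,q,\xi)\quad\text{whenever }|q|\le1,\ q\cdot z=|z| .$$
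We regard $\Delta_t$, $Q$, and $Q_{\rm hom}$ as functions of such triples $(z,q,\xi)$. For $|l|<1$ put
$$K(l,\xi):=|\xi|^2+\frac{|l\wedge\xi|^2}{1-|l|^2}=\frac{|\xi|^2-(l\cdot\xi)^2}{1-|l|^2}.$$

*Step 1: $Q\ge R_\alpha$, with equality when $|q|=1$.* With $y:=z+t\xi$ we have
$$\Delta_t(z,q,\xi)=\alpha|\xi|^2+2\beta t^{-2}(|y|-q\cdot y).$$
If $z\ne0$, then $W$ is $\mathcal C^2$ near $z$, and $Q=R_\alpha$.

If $z=0$ and $|q|<1$, all nearby points of the graph of $\partial W$ have first component zero. Hence $Q=\infty$ for $\xi\ne0$, while $Q=R_\alpha=0$ for $\xi=0$.

Let $z=0$ and $|q|=1$. If $q\wedge\xi=0$, approaching along $z'=\varepsilon q$ with $t\ll\varepsilon$ gives $Q=\alpha|\xi|^2$. If $q\wedge\xi\ne0$, then nearby triples $(z',q',\xi')$ and $y':=z'+t\xi'$ satisfy
$$2|y'|\,(|y'|-q'\cdot y')\ge|q'\wedge y'|^2=t^2|q'\wedge\xi'|^2 .$$
Since $y'\to0$, this gives $Q=\infty$.

*Step 2: $Q_{\rm hom}\le R_\alpha$.* By Step 1 and $Q_{\rm hom}\le Q$, only the case $z=0$, $|q|<1$, $\xi\ne0$ remains. Put $s:=K(q,\xi)^{1/2}$ and $\eta:=\xi/s$. Then $|\eta|\le1$ and $|\eta|^2-(q\cdot\eta)^2=1-|q|^2$. It follows that $|q\pm\eta|=1\pm q\cdot\eta>0$. Define
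$$\theta_\pm:=\frac{1\pm q\cdot\eta}2,\qquad q_\pm:=\frac{q\pm\eta}{2\theta_\pm},\qquad\xi_\pm:=\pm s\,q_\pm .$$
The vectors $q_\pm$ have unit length, $\theta_++\theta_-=1$, and
$$\theta_+(q_+,\xi_+)+\theta_-(q_-,\xi_-)=(q,\xi),\qquad(q_+-q_-)\cdot(\xi_+-\xi_-)=s(|q_+|^2-|q_-|^2)=0 .$$
Step 1 gives $Q(0,q_\pm,\xi_\pm)=\alpha s^2$. Hence (5.1) yields $Q_{\rm hom}(0,q,\xi)\le\alpha s^2=R_\alpha(0,q,\xi)$.

*Step 3: $Q_{\rm hom}\ge R_\alpha$.* We use the div-curl relation, as in the translation method of compensated compactness. For $|l|<1$ and $s\in\mathbb R$ let
$$\widehat K(l,\xi,s):=s^2+\frac{|\xi-sl|^2}{1-|l|^2}=\sup_{|e|=1,\ \tau\ge0}\big\{|se-\tau l|^2+2\tau\,e\cdot\xi-\tau^2\big\}.$$
The second expression shows that $\widehat K$ is convex. A direct computation gives $\widehat K(l,\xi,l\cdot\xi)=K(l,\xi)$.

Suppose that $L:=Q_{\rm hom}(z,q,\xi)<\infty$, and let $\lambda=\alpha z+\beta q$. For each large integer $k$ choose $(\sigma_k,\phi_k)\in\mathcal P$ and a measurable triple $b_k=(z_k,\alpha z_k+\beta q_k,\xi_k)$ on $\mathbb T$ such that
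$$\int_{\mathbb T}Q(b_k)\,dm+k\big\|b_k-(z,\lambda+\sigma_k,\xi+D\phi_k)\big\|_{\mathbb T}^2\le L+\frac1k .$$
Then $|q_k|\le1$, the sequence $\{\xi_k\}$ is bounded in $L^2$, and the displayed norm tends to zero. Hence $\sigma_k$ and $D\phi_k$ are bounded in $L^2$ as well. They have mean zero and are orthogonal in $L^2$, so
$$\int_{\mathbb T}q_k\to q,\qquad\int_{\mathbb T}\xi_k\to\xi,\qquad\int_{\mathbb T}q_k\cdot\xi_k\to q\cdot\xi.\tag{5.4}$$

Fix $\rho>1+\alpha|z|/\beta$, and let $G_k:=\{1+\alpha|z_k|/\beta<\rho\}$. Since $z_k\to z$ in $L^2$, we have $m(\mathbb T\setminus G_k)\to0$. Thus (5.4) remains true for $\tilde q_k:=\mathbf 1_{G_k}q_k$ and $\tilde\xi_k:=\mathbf 1_{G_k}\xi_k$. Step 1 gives $Q(b_k)\ge\alpha K(\tilde q_k/\sqrt\rho,\tilde\xi_k)$ on $\mathbb T$. Jensen's inequality for $\widehat K$ and (5.4) now imply that
$$L\ge\alpha K(q/\sqrt\rho,\xi)=\alpha|\xi|^2+\frac{\alpha|q\wedge\xi|^2}{\rho-|q|^2}.$$
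Letting $\rho\downarrow1+\alpha|z|/\beta$ gives $L\ge R_\alpha(z,q,\xi)$. △

In finite dimensions a polyhedral term can compensate for any amount of negative curvature, for instance by making the minimizer sharp. In (1.1) with $N<n$ it compensates for none.

**Theorem 5.2 (polyhedral terms do not stabilize).** *Let $N<n$ and $W=\frac\alpha2|\cdot|^2+h$, where $\alpha>0$ and $h$ is a maximum of finitely many affine functions. Let $\varphi$ be $\mathcal C^2$, and let $\bar x$ be a stationary point of* (1.1) *with $\nabla^2\varphi(\bar x)$ compact. Then $\bar x$ is a tilt-stable local minimizer if and only if $B(w)+\alpha\|w\|^2>0$ for all $w\ne0$.*

**Proof.** We show that $Q_{\rm hom}(z,\lambda,\xi)=\alpha|\xi|^2$ whenever $\lambda\in\partial W(z)$. The inequality "$\ge$" follows from $F_k\ge\frac{\alpha k}{\alpha+k}|\xi|^2$ and Jensen's inequality.

For the converse, discard redundant affine pieces, so that each remaining piece agrees with $h$ on a polyhedron with nonempty interior. Then $\partial h(z)$ is the convex hull of the gradients $g_i$ of the pieces active at $z$. Approaching $z$ from the interiors of their polyhedra gives $Q(z,\alpha z+g_i,\xi)\le\alpha|\xi|^2$.

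Since $N<n$, every $N\times n$ matrix has a nontrivial kernel. Thus $Q_{\rm hom}(z,\cdot,\xi)$ is convex by (5.1), and "$\le$" follows. It remains to apply Theorem 4.2. △

**Example 5.3 (tilt stability is not detected by finite-dimensional subspaces).** For $c\ge0$ consider
$$f(x)=\int_\Omega\Big(\frac12|Dx|^2+|Dx|-\frac c2x^2\Big)dm\quad\text{on }H^1_0(\Omega),\qquad\bar x=0 .$$
The compact embedding $H^1_0\subset L^2$ and Poincaré's inequality in $L^1$ give
$$c\int_\Omega x^2\le\tfrac12\|x\|^2+C\Big(\int_\Omega|Dx|\Big)^2 .$$
Hence $f(x)\ge\frac14\|x\|^2+\frac12\int_\Omega|Dx|$ near the origin. For *every* $c$, the origin is therefore a local minimizer with quadratic growth. It is a sharp minimizer of the restriction of $f$ to any finite-dimensional subspace, including any conforming finite element space. On such a subspace $M_\gamma$ vanishes identically near zero for small $\gamma$, so the origin is tilt-stable there.

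On the other hand, $q=0$ belongs to $\mathcal M$, and $R_1(0,q,\xi)\ge R_1(0,0,\xi)=|\xi|^2$. Let $\nu_1$ be the first Dirichlet eigenvalue of the Laplacian on $\Omega$. By Theorem 5.1, the origin is tilt-stable in $H^1_0(\Omega)$ *if and only if* $c<\nu_1$. In that case $\operatorname{tilt}(f,0)=(1-c/\nu_1)^{-1}$.

## 6 Appendix: Technical Lemmas

The first lemma shows that the lower limit defining $Q$ can be realized with any sufficiently small step. This allowed us to use a single step $t_k$ at all points of $\Omega$ in the proof of Theorem 3.4.

**Lemma 6.1 (envelopes of difference quotients).** *For each $k>2r$ we have:*

(i) *$F_{k,t}(a)\to F_k(a)$ as $t\downarrow0$, for every $a$.*

(ii) *There is $C_k$ such that $F_k(a)\le\Delta_t(a)+C_kt^2|\xi|^2$ for all $t>0$ and $a=(z,\lambda,\xi)$.*

**Proof.** Let $e(y):=\min_z\{W(z)+\frac k2|z-y|^2\}$, and let $\zeta(y)$ be the minimizer. Since $k>r$, both $\zeta$ and $\nabla e=k(I-\zeta)$ are Lipschitz. The mapping $y\mapsto(\zeta(y),\nabla e(y))$ is a bijection onto $\operatorname{gph}\partial W$, with inverse $(z,\lambda)\mapsto z+\lambda/k$.

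Take $\lambda\in\partial W(z)$ and $y=z+\lambda/k$. Writing the variable of minimization in $e(y+t\xi)$ as $z+t\xi'$ gives
$$G_t(z,\lambda,\xi):=\min_{\xi'}\big\{\Delta_t(z,\lambda,\xi')+k|\xi'-\xi|^2\big\}=\frac{e(y+t\xi)-e(y)-t\nabla e(y)\cdot\xi}{t^2/2}.$$
The function $h(s):=e(y+s\xi)$ has a Lipschitz derivative, and the last quotient equals the weighted average $2t^{-2}\int_0^t(t-s)h''(s)\,ds$. Hence there is $s_0\in(0,t)$ at which $h''$ exists and does not exceed this quotient. The point $(z',\lambda')\in\operatorname{gph}\partial W$ corresponding to $y+s_0\xi$ satisfies
$$|z'-z|+|\lambda'-\lambda|\le C_k'\,t|\xi|,\qquad\lim_{s\downarrow0}G_s(z',\lambda',\xi)=h''(s_0)\le G_t(z,\lambda,\xi).\tag{6.1}$$

For arbitrary $a=(z,\lambda,\xi)$ we have
$$F_{k,t}(a)=\min_{\lambda_1\in\partial W(z_1)}\big\{G_t(z_1,\lambda_1,\xi)+k|z_1-z|^2+k|\lambda_1-\lambda|^2\big\},$$
with minimizers bounded uniformly in $t$. Applying (6.1) at a minimizer gives
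$$\limsup_{s\downarrow0}F_{k,s}(a)\le F_{k,t}(a)+O(t).$$
Therefore $\lim_{t\downarrow0}F_{k,t}(a)$ exists. Testing with a sequence that realizes $Q(b)$ shows that this limit is at most $Q(b)+k|a-b|^2$ for every $b$. Taking a cluster point of the minimizers in (2.6) shows that it is at least $F_k(a)$. This proves (i).

For (ii) we may assume that $\lambda\in\partial W(z)$. Then (i) and (6.1), applied at $(z,\lambda)$ itself, give $F_k(a)\le G_t(a)+k(C_k't|\xi|)^2$. Since $G_t\le\Delta_t$, the claim follows. △

**Lemma 6.2 (points of bounded curvature).** *For every $\varepsilon>0$ there are $K>0$ and a Borel mapping $\pi\colon\mathbb R^d\to\mathbb R^d$ such that*
$$|\pi(y)-y|\le\varepsilon(1+|y|)\quad\text{and}\quad\Delta_t(\pi(y),\lambda,\xi)\le K|\xi|^2$$
*for all $y,\xi\in\mathbb R^d$, $t>0$, and $\lambda\in\partial W(\pi(y))$.*

**Proof.** For $K>\max\{2c_0,c_1\}$ the function $W-\frac K2|\cdot-y|^2$ attains its maximum. Let $z=\pi(y)$ be a Borel selection of maximizers. Then
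$$W(z+u)\le W(z)+K(z-y)\cdot u+\tfrac K2|u|^2\quad\text{for all }u .$$
Comparison with (2.2) shows that $\partial W(z)=\{K(z-y)\}$, which gives the bound on $\Delta_t$. Furthermore, $K|z-y|\le c_1(1+|y|+|z-y|)$. It remains to take $K$ so large that $c_1/(K-c_1)\le\varepsilon$. △

The last lemma is a variant of the relaxation theorem in [4]. We prove it because $F_k$ may change sign and $\Omega$ need not be regular.

**Lemma 6.3 (div-curl relaxation).** *In the setting of Section* 4*, let $\ell_k>0$. Then $H_k\ge-C|\xi|^2$, and $H_k$ satisfies* (2.9)*. Moreover, for all $z,\lambda\in Y$ and $w\in X$ the following hold.*

(i) *If $w_j\rightharpoonup w$ in $X$, $\lambda_j\rightharpoonup\lambda$ in $Y$, $\operatorname{div}\lambda_j\to\operatorname{div}\lambda$ in $H^{-1}$, and $\{|\lambda_j|^2\}$ is equi-integrable, then*
$$\liminf_{j\to\infty}\int_\Omega F_k(z,\lambda_j,Dw_j)\,dm\ge\int_\Omega H_k(z,\lambda,Dw)\,dm .$$

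(ii) *For every $\varepsilon>0$ there are $w_j\rightharpoonup w$ in $X$ and $\lambda_j\in Y$ with $\operatorname{div}\lambda_j\to\operatorname{div}\lambda$ in $H^{-1}$ such that*
$$\limsup_{j\to\infty}\int_\Omega F_k(z,\lambda_j,Dw_j)\,dm\le\int_\Omega H_k(z,\lambda,Dw)\,dm+\varepsilon .$$

**Proof.** All constants below may depend on $k$. Let $\phi$ be smooth and periodic, and let $0\le\chi\in\mathcal C_c^\infty(\mathbb R^n)$, $\chi\neq0$. Testing $\ell_k$ with $j^{-1}\chi\,\phi(j\,\cdot)$ and letting $j\to\infty$ gives $\int_{\mathbb T}P_k(D\phi)\ge\ell_k\|D\phi\|_{\mathbb T}^2$. By (4.3), Young's inequality, and density,
$$\int_{\mathbb T}P_k(\xi+D\phi)\,dm\ge\tfrac12\ell_k\|D\phi\|_{\mathbb T}^2-C|\xi|^2\quad\text{for all }\phi\in H^1(\mathbb T;\mathbb R^N).\tag{6.2}$$
Hence $-C|\xi|^2\le H_k\le F_k$, and in particular $H_k(a_0)=F_k(a_0)=0$. The function $H_k-k|\cdot|^2$ is an infimum of concave functions, so (2.9) holds for $H_k$.

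From (2.2) and (4.2) we also get
$$F_k(z,\lambda,\xi)\ge P_k(\xi)+c|\lambda|^2-C(1+|z|^2)$$
with some $c>0$. Together with (6.2), this shows that every pair that is $1$-optimal in the definition of $H_k(a)$ satisfies
$$\|\sigma\|_{\mathbb T}+\|D\phi\|_{\mathbb T}\le C(1+|a|).\tag{6.3}$$

To prove (i), put $a:=(z,\lambda,Dw)$ in $\Omega$ and $a:=a_0$ outside $\Omega$. Extend $\sigma_j:=\lambda_j-\lambda$ and $\phi_j:=w_j-w$ by zero. Both integrals in (i) can then be taken over any open cube containing $\overline\Omega$.

Pass to a subsequence along which the lower limit is a limit and the measures $|D\phi_j|^2dm$ converge weakly* to a measure $\varrho$. After a translation of the large cube, all its dyadic subcubes have $\varrho$-null boundaries. Replace $a$ by its averages over the subcubes of a fine generation. By (2.9), this changes both sides of (i) arbitrarily little, uniformly in $j$. It is therefore enough to show, for one open subcube $S$ and a constant triple $\bar a$, that
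$$\liminf_{j\to\infty}\int_SF_k\big(\bar a+(0,\sigma_j,D\phi_j)\big)\,dm\ge m(S)\,H_k(\bar a).\tag{6.4}$$

Choose cutoff functions $\chi\in\mathcal C_c^\infty(S;[0,1])$ and $\chi'\in\mathcal C_c^\infty(S\cap\Omega;[0,1])$. Since $\phi_j\to0$ in $L^2$ and $\varrho(\partial S)=0$, a suitable $\chi$ makes $\limsup_j\|D(\chi\phi_j)-D\phi_j\|_S$ arbitrarily small. By equi-integrability, a suitable $\chi'$ makes $\sup_j\|\chi'\sigma_j-\sigma_j\|_S$ arbitrarily small.

Regard $S$ as a torus, on which $\chi\phi_j$ is a periodic $H^1$ function. The mean of $\chi'\sigma_j$ tends to zero, and
$$\operatorname{div}(\chi'\sigma_j)=\chi'\operatorname{div}\sigma_j+\sigma_jD\chi'\to0$$
in the periodic space $H^{-1}$. By the Helmholtz decomposition, the $L^2$ distance from $\chi'\sigma_j$ to the divergence-free fields of mean zero tends to zero. Now (6.4) follows from (4.1), rescaled to $S$, and (2.9).

To prove (ii), let $\delta\in(0,1)$. Choose finitely many disjoint open cubes $S_i\subset\Omega$, $i\ge1$, and constant triples $a_i$ such that the step function equal to $a_i$ on $S_i$ and to $a_0$ elsewhere is within $\delta$ of $(z,\lambda,Dw)$ in $L^2(\Omega)$. Take smooth pairs $(\sigma_i,\phi_i)\in\mathcal P$ that are $\delta$-optimal for $H_k(a_i)$, and cutoffs $\chi_i\in\mathcal C_c^\infty(S_i;[0,1])$. Set
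$$\lambda_j:=\lambda+\sum_i\chi_i\,\sigma_i(j\,\cdot),\qquad w_j:=w+\frac1j\sum_i\chi_i\,\phi_i(j\,\cdot).$$
Then $w_j\rightharpoonup w$. Moreover, $\operatorname{div}(\lambda_j-\lambda)=\sum_i\sigma_i(j\,\cdot)D\chi_i$ tends to zero weakly in $L^2$, hence strongly in $H^{-1}$.

By (6.3), $\limsup_j(\|\lambda_j\|+\|w_j\|)$ is bounded independently of $\delta$. Choose each $\chi_i$ equal to one outside a subset of $S_i$ of sufficiently small measure. Periodic averaging and (2.9) then give
$$\limsup_{j\to\infty}\int_\Omega F_k(z,\lambda_j,Dw_j)\,dm\le\sum_im(S_i)H_k(a_i)+O(\delta)\le\int_\Omega H_k(z,\lambda,Dw)\,dm+O(\delta).$$
Taking $\delta$ small completes the proof. △
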